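# Exact Scaling Conditions for Convergence of Genetic Programming Systems without a Fitness Gap

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schmitt and Droste proved that a dynamically scaled genetic programming system approaches the global optima at selected times, provided that optima exist and exceed all other creatures by a fixed fitness ratio. We determine exactly which schedules work without these hypotheses. The system has a fixed even population size $s\ge4$, mutation with a parent-independent component, arbitrary pair crossover, and scaled proportional selection. The mutation rate $\mu$ and the crossover rate $\chi$ tend to zero with $\sum\mu=\infty$, and the selection exponent $g$ increases to infinity.

With ratios averaged over the time scale of mutation, there are three criteria. The fitness converges in probability to its supremum on every instance with population-independent fitness if and only if $(\chi/g+\chi^{s/2})/\mu\to0$. The population becomes uniform and optimal in probability on every instance with equally fit optima if and only if $\chi/\mu$ stays bounded. Its distribution converges to a limit on the optimal populations for every such instance if and only if $\chi/\mu$ has a finite limit.

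We also disprove the strong ergodicity conjecture of Schmitt and Droste, using standard subtree crossover and a two-valued fitness function. We prove the conjecture when the optima are equally fit and either they are finite in number or $\chi=\mu$.

**Categories and Subject Descriptors:** I.2.2 [Automatic Programming]; G.3 [Probability and Statistics]: Markov processes.

**General Terms:** Algorithms, Theory.

**Keywords:** Genetic programming, annealing schedules, fitness gap, strong ergodicity, bloat.

## 1. INTRODUCTION

**1.1. Principles of scaled genetic programming.** A genetic programming system [9] searches an infinite set $\mathcal C$ of programs, called creatures, by repeatedly transforming a population of $s$ of them. The system studied here has no memory and does not protect its best creature:

```
p = initialPopulation(s);
for (t=1; ; t++) {
   p = mutation(μ(t),p);    (* section 3.1 *)
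   p = crossover(χ(t),p);   (* section 3.1 *)
   p = selection(g(t),p);   (* section 3.2 *)
};
```

The model is due to Schmitt and Droste [16], whose paper is the closest earlier work. They take $\mu(t)=t^{-1/s}$, $\chi=\mu^{1/m}$ and $g(t)=B\log t$, and freeze these parameters over long stretches of time. They assume that a set $\mathcal C_{\max}$ of optima exists, that a fitness ratio $\rho>1$ separates it from all other creatures, and that $s>2m$ and $sB\log\rho+1/m>1$. They conclude that, at the ends of the stretches, the population is uniform and optimal with probability tending to 1. They conjecture [16, Sec. 4.5] that the system is strongly ergodic, even without freezing.

Three questions remain, all caused by the infinite search space.

**1.1.1.** Is the gap $\rho>1$ needed? It fails, for example, if fitness depends continuously on an approximation error that takes arbitrarily small positive values.

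**1.1.2.** What happens if no optimal program exists?

**1.1.3.** Does the distribution of the population converge, or can it escape through ever larger optimal programs?

On finite search spaces, Davis and Principe [5] studied annealed mutation. Convergence to optima was established by Cerf [3, 4] and Schmitt [15], and for stationary distributions with a fixed crossover rate by de Silva and Suzuki [6]. The recent work [2] on chains with vanishing mutation also assumes a finite state space.

For general spaces, Rudolph treats elitist algorithms in [14] and gives sufficient conditions of martingale type for non-elitist ones in [13]. Bélisle [1] shows that simulated annealing with global proposals converges for any cooling to zero. Malo et al. [11] derive mean-field convergence from a drift hypothesis. To our knowledge, no necessary and sufficient conditions were known for questions 1.1.1–1.1.3, and the conjecture was open.

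**1.2. Outline of new results and proofs.** Section 2 defines *annealing schedules*: $\mu,\chi\to0$, $\sum\mu=\infty$, and $g$ is nondecreasing and unbounded. For a sequence $\eta$ it introduces
$$\mathrm{Av}_0(\eta)=0,\qquad \mathrm{Av}_t(\eta)=(1-\mu(t))\,\mathrm{Av}_{t-1}(\eta)+\eta(t),\tag{1}$$
which is a moving average of $\eta/\mu$. The main results are the following equivalences for annealing schedules. An instance includes the choice of the crossover operator.

| Property | Required on all instances with | Holds if and only if |
|---|---|---|
| Fitness tends to its supremum in probability (Theorem 4.1.1) | population-independent fitness | $\mathrm{Av}_t(\chi/g+\chi^{s/2})\to0$ |
| The population is uniform and optimal with probability tending to 1 (Theorem 4.2.1) | equally fit optima | $\mathrm{Av}_t(\chi)$ is bounded |
| Strong ergodicity, with limit on uniform optimal populations (Theorem 4.4.1) | equally fit optima | $\mathrm{Av}_t(\chi)$ has a finite limit |

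None of these results assumes a gap, and all concern the full sequence of times.

Sections 3.3–3.4 supply one-step estimates. For equally fit optima, mutation followed by selection contracts at a rate of order $\mu$, whereas [16] uses the rate of order $\mu^s$ given by mutation alone. To dispense with the gap we follow the *worst* creature of the population. The resulting inequalities have the form used in multiplicative drift analysis [7].

Section 3.5 reduces the system to a chain on uniform populations. For finite homogeneous chains this idea is found in Fudenberg and Imhof [8]. We prove the version needed for infinitely many states and changing operators.

Sections 4.1–4.4 prove the three equivalences. The first two necessity proofs construct special crossover operators. They exploit the fixation of slightly harmful changes, a mechanism known from population genetics [12]. The third uses standard subtree crossover.

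Section 4.5 returns to the schedules of [16]. Under its hypotheses, the conclusion of [16] holds at all times. The strong ergodicity conjecture nevertheless fails: for every $m\ge2$, program size can tend to infinity in probability. The cause is drift among equally fit programs, a familiar explanation of bloat [10].

## 2. NOTATION AND PRELIMINARIES

**2.1. Stochastic matrices.** We keep the conventions of [16]. An element of a countable set $E$ is identified with its base vector in $\ell^1(E)$, and $\|\cdot\|$ is the $\ell^1$-norm or the associated operator norm. Stochastic matrices act on columns, so $\langle q,Xp\rangle$ is the probability of passing from $p$ to $q$. The following is Doeblin's classical argument, cf. [16, Lemma 2.2.1].

**2.1.1. Lemma.** Let $X$ be stochastic, and suppose that $\langle q,Xp\rangle\ge\epsilon>0$ for one $q$ and all $p$. Then $\|X(w-w')\|\le(1-\epsilon)\|w-w'\|$ for all distributions $w,w'$, and $X$ has exactly one invariant distribution.

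PROOF: Subtracting $\epsilon$ from each entry in row $q$ leaves a nonnegative matrix of norm $1-\epsilon$ with the same action on $w-w'$. Banach's fixed point theorem gives the last claim. Q.E.D.

**2.2. Creatures and populations.** Let $\mathcal C$ be the countably infinite set of S-expressions (labeled trees) over a finite alphabet. Fix an even number $s\ge4$. The set of populations is $\wp=\mathcal C^s$, and the $s$ positions in a population are its *spots*. Let $J:\ell^1(\mathcal C)\to\ell^1(\wp)$ be the isometry with $Jc=(c,\dots,c)$. For $A\subset\mathcal C$, the set $J(A)$ consists of the uniform populations formed from a creature in $A$.

**2.3. Schedules.** An *annealing schedule* consists of sequences $\mu,\chi,g$ with
$$0<\mu(t)\to0,\qquad 0\le\chi(t)\to0,\qquad \sum_t\mu(t)=\infty,\qquad g(t)\le g(t+1)\to\infty.$$
One such schedule is fixed throughout. Our results hold for every initial distribution, so we may discard finitely many generations and assume $\mu,\chi\le1/2$ and $g\ge1$. Put
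$$\lambda=\mu+\chi,\qquad \omega=(\chi+\mu^2)^{s/2}.$$
Then $\omega\le\lambda^2$ and $\omega\le2^{s/2}(\chi^{s/2}+\mu^s)$.

**2.4. Averages.** Intervals of time consist of integers, and $\eta[I]=\sum_{u\in I}\eta(u)$. Divide $\mathbb N$ into consecutive intervals $I_1,I_2,\dots$, called *blocks*, with $1\le\mu[I_n]<2$. We shall often use $1-\mu(t)\ge4^{-\mu(t)}$.

**2.4.1. Lemma.** Let $\eta\ge0$, $0<\kappa\le1$ and $r\in\mathbb R$.

1. $\mathrm{Av}_t(\eta)$ is bounded, respectively tends to 0, if and only if the same is true of $\eta[I_n]$. In particular, it tends to 0 if $\eta=o(\mu)$ or if $\eta$ is summable.
2. If $\mathrm{Av}_t(\eta)\to0$ and $0\le\xi_t\le(1-\kappa\mu(t))\xi_{t-1}+\eta(t)$, then $\xi_t\to0$.
3. $\mathrm{Av}_t(\chi)\to r$ if and only if
$$\epsilon_n:=\max\{|(\chi-r\mu)[I]|: I\text{ a subinterval of }I_n\}\to0.$$

PROOF: Line (1) gives $\mathrm{Av}_t(\eta)=\sum_{u\le t}\eta(u)\prod_{u<u'\le t}(1-\mu(u'))$. At $t=\max I_n$ this is at least $\eta[I_n]/16$. On the other hand, for $t\in I_n$,
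$$\sum_{u\le t}\eta(u)\prod_{u<u'\le t}(1-\kappa\mu(u'))\le\sum_{j\le n}e^{-\kappa(n-j-1)}\eta[I_j].$$
These estimates and $\sum\mu=\infty$ prove statements 1 and 2.

For statement 3, put $R_u=\mathrm{Av}_u(\chi)-r$. Then
$$\chi(u)-r\mu(u)=R_u-R_{u-1}+\mu(u)R_{u-1}.$$
Summation shows that $R_u\to0$ implies $\epsilon_n\to0$. Conversely, the weights in $\mathrm{Av}_t$ increase with $u$. Summation by parts in each block therefore gives
$$|\mathrm{Av}_t(\chi-r\mu)|\le\sum_{j\le n}e^{-(n-j-1)}\epsilon_j,\qquad t\in I_n.$$
Since $\mathrm{Av}_t(\mu)=1-\prod_{u\le t}(1-\mu(u))\to1$, the claim follows. Q.E.D.

## 3. THE GENETIC OPERATORS

**3.1. Mutation and crossover.** Mutation of one creature is a stochastic matrix $M_*$ on $\ell^1(\mathcal C)$. As in [16], there are $\mu_o>0$ and a strictly positive distribution $v$ on $\mathcal C$ such that
$$\langle c,M_*d\rangle\ge\mu_o\,v(c),\qquad c,d\in\mathcal C.$$
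Crossover of one pair is an arbitrary stochastic matrix $C_{**}$ on $\ell^1(\mathcal C^2)$.

In generation $t$, each spot has a *mutation coin*, which fires with probability $\mu(t)$. Each pair of spots $(2\sigma-1,2\sigma)$ has a *crossover coin*, which fires with probability $\chi(t)$. The coins are independent of each other and of the past. When coin $i$ fires, $M_*$ or $C_{**}$ is applied at its spot or pair. Let $X_i$ be the corresponding stochastic matrix on $\ell^1(\wp)$. Either all mutations precede all crossovers or the reverse; the proofs cover both orders. We call the result the *mixed population*.

A spot is *untouched* if neither its mutation coin nor the coin of its pair fires. We have
$$\Pr(\text{some coin fires})\le s\lambda(t),\qquad \Pr(\text{no spot is untouched})\le\omega(t).\tag{2}$$

**3.2. Selection.** A fitness function assigns a value $f(c,q)\ge0$ to every creature $c$ of every population $q$, and does not vanish identically on any population. It is *population-independent* if $f(c,q)=f(c)>0$.

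The selection operator $S_t$ makes $s$ independent draws from the spots of $q$, giving weight $f(c,q)^{g(t)}$ to a spot that holds $c$. The operator $S_\infty$ draws uniformly from the spots of maximal fitness. Then $S_tq\to S_\infty q$ for every $q$, so $S_t\to S_\infty$ strongly. If $f$ takes finitely many values, the convergence is in norm.

A nonempty set $D=\mathcal C_{\max}\subset\mathcal C$ is a *set of optima* if $f(c,q)<f(d,q)$ whenever $c\notin D$ and $d\in D$ both occur in $q$. This is condition (12) of [16]. We distinguish two further properties.

- $D$ is *tied* if its members have equal fitness whenever they occur in the same population.
- $D$ has *gap* $\rho>1$ if $\rho f(c,q)\le\max_{d\in q\cap D}f(d,q)$ whenever $q$ meets $D$ and $c\in q\setminus D$. This is condition (13) of [16].

The maximizers of a population-independent $f$, if there are any, form a tied set of optima. This remains true for ranks based on $f$, if equal values receive equal ranks.

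An *instance* consists of $\mathcal C$, $M_*$, $C_{**}$, $f$ and an initial distribution $w_0$. Let $p(t)$ be the population after generation $t$ and $w_t$ its distribution. Let $G_t$ be the matrix of generation $t$, and put $G_{(a,b]}=G_b\cdots G_{a+1}$. The set of distributions on $J(D)$ is denoted by $\mathcal S_{\max}$.

Selection produces a uniform population with probability at least $s^{1-s}$, and it fixes uniform populations. Put $\theta=1-s^{1-s}$. By line (2), the probability $n_t$ that $p(t)$ is not uniform satisfies $n_t\le\theta(n_{t-1}+s\lambda(t))$. Hence, much as in [16, Sec. 4.2],
$$\Pr(p(t)\text{ is uniform})\to1.\tag{3}$$

**3.3. Restarting from one mutation.** For $A\subset\mathcal C$ put $\kappa(A)=\frac12\mu_o\,v(A)\,s^{-s}$.

**3.3.1. Lemma.** Suppose that in every population meeting $A$, some member of $A$ has maximal fitness. Then, whatever $p(t-1)$ is, the following has probability at least $\kappa(A)\mu(t)$: the first mutation coin fires in generation $t$, and $p(t)\in J(A)$.

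PROOF: With probability at least $\frac12\mu(t)\mu_o v(A)$, the first mutation coin fires and produces a member of $A$, while the first crossover coin does not fire. The mixed population then has a fittest spot holding a member of $A$. This spot is drawn $s$ times with probability at least $s^{-s}$. Q.E.D.

If $D$ is tied and $d\in D$, the lemma applies to $A=\{d\}$. Lemma 2.1.1 then gives, for distributions $w,w'$ and $\kappa=\kappa(\{d\})$,
$$\|G_t(w-w')\|\le(1-\kappa\mu(t))\|w-w'\|.\tag{4}$$

**3.4. Two flow inequalities.** Selection alone cannot lower the least value of a population-independent fitness function in the population. A loss therefore requires a coin to fire, which accounts for the factor $\lambda$ in the next estimate.

**3.4.1. Proposition.** Let $f$ be population-independent and $0<y<\sup f$. Put
$$\varphi(p)=\min_{c\in p}\log f(c),\qquad V(p)=\min\{1,(\log y-\varphi(p))^+\},$$
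and $\kappa=\kappa(\{f\ge y\})$. Then
$$\mathbb E V(p(t))\le(1-\kappa\mu(t))\,\mathbb E V(p(t-1))+\omega(t)+s^3\lambda(t)/g(t).\tag{5}$$

PROOF: Fix $p=p(t-1)$. Let $q$ be the mixed population, $p'=p(t)$, and $H=\max_{c\in q}\log f(c)$. A spot with log-fitness $H-\Delta$ is chosen in a given draw with probability at most $e^{-g(t)\Delta}$. Since $\Delta e^{-g(t)\Delta}\le1/g(t)$, summing over spots and draws gives
$$\mathbb E(H-\varphi(p')\mid q)\le s^2/g(t).$$

Consider the loss $U=\min\{1,(\varphi(p)-\varphi(p'))^+\}$. If no coin fires, then $U=0$. If some spot is untouched, then $H\ge\varphi(p)$, so $U\le H-\varphi(p')$. Line (2) yields
$$\mathbb EU\le\omega(t)+s^3\lambda(t)/g(t).$$
Finally, $V(p')\le V(p)\,1_{\{\varphi(p')<\log y\}}+U$. By Lemma 3.3.1, the indicator has expectation at most $1-\kappa\mu(t)$. Q.E.D.

**3.4.2. Proposition.** Let $D$ be a set of optima and $\xi_t=\Pr(p(t)\notin D^s)$. Let $\ell(t)$ be the supremum over $p\in D^s$ of the probability that generation $t$ takes $p$ out of $D^s$. Then:

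1. $\xi_t\le(1-\kappa(D)\mu(t))\xi_{t-1}+\ell(t)$.
2. If $D$ has gap $\rho$, then $\ell\le\ell_\rho:=\omega+s^3\lambda\rho^{-g}$.
3. If $D$ is finite, then $\ell=o(\lambda)$.

PROOF: Statement 1 follows from Lemma 3.3.1 with $A=D$.

A population can leave $D^s$ only if a coin fires. If a spot is untouched, the mixed population still meets $D$. With gap $\rho$, some draw then falls outside $D$ with probability at most $s^2\rho^{-g(t)}$. Line (2) gives statement 2.

Applied to a population meeting $D$, the operator $S_\infty$ draws only members of $D$. Hence
$$\ell(t)\le\omega(t)+s\lambda(t)\sup_{p,X}\|(S_t-S_\infty)Xp\|,$$
where $p\in D^s$ and $X$ ranges over the finitely many products of the $X_i$ that can occur in one generation. For finite $D$ the supremum tends to 0 by strong convergence. Since $\omega\le\lambda^2$, statement 3 follows. Q.E.D.

**3.5. The chain on uniform populations.** Let $Fq\in\ell^1(\mathcal C)$ be the distribution of the creature that eventually fills the population when $S_\infty$ is iterated from $q$. After $k$ selections, a population is uniform except with probability at most $\theta^k$. Thus, for every distribution $w$ and all $k'\ge k$,
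$$\|(S_{u+k'-1}\cdots S_u-JF)w\|\le4\theta^k+\|(S_{u+k-1}\cdots S_u-S_\infty^k)w\|.\tag{6}$$
For fixed $k$ and $w$, the last term tends to 0 as $u\to\infty$.

Let $x_i(t)$ be the firing probability of coin $i$. Define stochastic matrices on $\ell^1(\mathcal C)$ by
$$K_i=FX_iJ,\qquad T_t=\prod_i\big((1-x_i(t))\mathbf 1+x_i(t)K_i\big),$$
where the factors act in the order of execution. Put $T_{(a,b]}=T_b\cdots T_{a+1}$.

**3.5.1. Proposition.** For every $L<\infty$ and every distribution $\nu$ on $\mathcal C$,
$$\lim_{a\to\infty}\ \sup\{\|G_IJ\nu-JT_I\nu\|:\ I\subset[a,\infty)\text{ an interval},\ \lambda[I]\le L\}=0.$$
If $f$ takes finitely many values, the convergence is uniform in $\nu$.

PROOF: Fix $N,k\in\mathbb N$ and put $\lambda_a=\sup_{u\ge a}\lambda(u)$. Call the record of all coins during $I$ *good* if at most $N$ coins fire, any two firings are at least $k$ generations apart, and none occurs in the last $k$ generations. By Markov's inequality and a union bound, the record fails to be good with probability at most
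$$sL/N+s^2kL\lambda_a+sk\lambda_a.$$

Both $G_IJ\nu$ and $JT_I\nu$ are averages over the records, with the same weights. A good record with firings $i_1,\dots,i_n$ contributes, respectively,
$$\Sigma_nX_{i_n}\cdots\Sigma_1X_{i_1}J\nu\qquad\text{and}\qquad(JF)X_{i_n}\cdots(JF)X_{i_1}J\nu.$$
Each $\Sigma_j$ is a product of at least $k$ consecutive selection operators with times at least $a$. By telescoping, the difference has norm at most
$$\sum_{j=1}^n\|(\Sigma_j-JF)\,X_{i_j}JK_{i_{j-1}}\cdots K_{i_1}\nu\|.$$
For fixed $N$ and $\nu$, only finitely many vectors $X_{i_j}JK_{i_{j-1}}\cdots K_{i_1}\nu$ occur. By line (6), the upper limit of the supremum in the statement is at most $2sL/N+4N\theta^k$. Let $k\to\infty$ and then $N\to\infty$.

If $f$ takes finitely many values, the last term in line (6) tends to 0 uniformly in $w$. The whole estimate is then uniform in $\nu$. Q.E.D.

Let $D$ be a set of optima. Each $X_i$ changes at most two spots, and $s\ge4$. Therefore $K_i$ and $T_t$ map $\ell^1(D)$ into itself.

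Suppose in addition that $D$ is tied. Define matrices $Q_M,Q_C$ on $\ell^1(D)$ with column sums zero and, for $c\ne d$, entries
$$\langle c,Q_Md\rangle=\langle c,M_*d\rangle,\qquad
\langle c,Q_Cd\rangle=\frac s2\,\mathbb E\,\frac{\#\{j:c_j=c\}}{s-2+\#\{j:c_j\in D\}},\tag{7}$$
where $(c_1,c_2)$ has distribution $C_{**}(d,d)$. In either matrix, the off-diagonal entries of a column sum to at most 1.

**3.5.2. Lemma.** Let $D$ be tied.

1. On $\ell^1(D)$, we have $T_t=\mathbf 1+\mu(t)Q_M+\chi(t)Q_C+O(\lambda(t)^2)$ in operator norm.
2. For each $r\ge0$, exactly one distribution $\nu_r$ on $D$ satisfies $(Q_M+rQ_C)\nu_r=0$.

PROOF: From a population meeting $D$, the operator $S_\infty$ draws uniformly among the spots holding members of $D$. Afterwards the frequency of each creature is a martingale. The probability that $c$ fills the population is thus its initial share of those spots. Hence $K_i=\mathbf 1+Q_M/s$ for mutation coins and $K_i=\mathbf 1+2Q_C/s$ for crossover coins. Expanding $T_t$ proves statement 1.

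The matrix $\mathbf 1+(Q_M+rQ_C)/(2+2r)$ is stochastic, and all entries in its row $d$ are at least $\mu_o v(d)/(2+2r)$. Lemma 2.1.1 gives statement 2. Q.E.D.

## 4. CONVERGENCE TO GLOBAL OPTIMA

The counterexamples in this section work for every admissible $M_*$ and every $w_0$. Put $\gamma=(es)^{-s}$. For population-independent $f$ and $c\in q$, the definition of selection gives
$$f(c)^{g(t)}\ge e^{-1}\max_{c'\in q}f(c')^{g(t)}\quad\Longrightarrow\quad\langle Jc,S_tq\rangle\ge\gamma.\tag{8}$$

**4.1. Convergence of the fitness.** The first theorem does not require an optimum to exist, and $f$ may be unbounded.

**4.1.1. Theorem.**

1. If $\mathrm{Av}_t(\chi/g+\chi^{s/2})\to0$, then for every instance with population-independent $f$ and every $y<\sup f$,
$$\Pr\big(p(t)=Jc\text{ for some }c\text{ with }f(c)>y\big)\to1.$$
2. Otherwise there are a crossover operator, a population-independent $f$ attaining its maximum 1 at a single creature, and $\delta>0$ such that
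$$\limsup_{t\to\infty}\ \Pr\Big(\max_{c\in p(t)}f(c)\le e^{-\delta}\Big)>0.$$

PROOF: The error term in line (5) is $O(\chi/g+\chi^{s/2})+o(\mu)$. Under the hypothesis of statement 1, Lemma 2.4.1 gives $\mathbb EV(p(t))\to0$. Apply this with a positive level strictly between $y$ and $\sup f$, and use line (3). This proves statement 1.

For statement 2, Lemma 2.4.1 provides $\epsilon>0$ for which one of the following cases occurs.

*Case 1: $\chi^{s/2}[I_n]\ge\epsilon$ for infinitely many $n$.* Choose creatures $c\ne d$. Let $f(d)=1$ and $f=1/2$ elsewhere, and let crossover always return $(c,c)$. In such a block, with probability at least $4^{-2s}(1-e^{-\epsilon})$, no mutation coin fires and all crossover coins fire together in some generation. Then $d$ is absent at the end of the block.

*Case 2: $(\chi/g)[I_n]\ge\epsilon$ for infinitely many $n$.* We construct ladders of creatures whose downward steps are too small for selection to resist.

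Put $\Lambda=2/\gamma$ and $\delta=\epsilon/(2\Lambda+2)$. Fix a creature $d$ with $f(d)=1$. Suppose that the ladders $j<k$ have been defined, with top rungs $c_{j,0}$ of fitness less than 1. Choose a block $W_k=I_{n_k}$ with $(\chi/g)[W_k]\ge\epsilon$, later than the previous ones, such that for all $t\ge\min I_{n_k-1}$,
$$\chi(t)\le2^{-k},\qquad g(t)\ge\frac{2(2^k+\Lambda+2)}{\epsilon},\qquad f(c_{j,0})^{g(t)}\le2^{-k}\quad(j<k).\tag{9}$$
Then $\chi[W_k]\ge2(2^k+\Lambda+2)$. We can therefore cut $W_k$ from the left into intervals $Z_0,\dots,Z_N$, with $N=N_k\ge1$, and a remainder of $\chi$-sum less than $\Lambda$, so that
$$2^k\le\chi[Z_0]<2^k+1,\qquad\Lambda\le\chi[Z_i]<\Lambda+1\quad(1\le i\le N).$$
Put $t_i=\max Z_i$. By line (9), $Z_0\cup Z_1$ contributes at most $\epsilon/2$ to $(\chi/g)[W_k]$. For $i\ge1$, the piece following $Z_i$ contributes at most $(\Lambda+1)/g(t_i)$. Consequently $\sum_{i=1}^N1/g(t_i)\ge\delta$.

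Choose new creatures $c_{k,0},\dots,c_{k,N}$ and set
$$\log f(c_{k,i})=-\sum_{h=0}^i1/g(t_h).$$
Thus $f(c_{k,N})\le e^{-\delta}$. All creatures other than $d$ and the rungs receive fitness $1/2$. Crossover sends $(d,d)$ to $(c_{k,0},c_{k,0})$ with probability $2^{-k}$, $k\ge1$. In a pair from ladder $k$, it replaces each entry $c_{k,i}$ by $c_{k,\min(i+1,N_k)}$. It leaves all other pairs unchanged.

Let $b=\max W_k$. We bound $\Pr(p(b)=Jc_{k,N})$ from below, independently of $k$, in three steps.

*Restart.* For $u\in I_{n_k-1}$, let $E_u$ be the event that the first mutation coin fires in generation $u$, that $p(u)=Jd$, and that no mutation coin fires in $(u,b]$. These events are disjoint. By Lemma 3.3.1, their union has probability at least $\kappa(\{d\})4^{-4s}$. Condition on one $E_u$. During $(u,b]$, the system then runs without mutation, starting from $Jd$.

*Entry.* In a generation $t\in(u,t_0]$, line (8) shows that $Jd$ passes to $Jc_{k,0}$ with probability at least $\gamma2^{-k}\chi(t)$.

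To leave $Jd$ at all, crossover must produce a rung of a ladder $j\ge k$, or all crossover coins must fire, or a rung $c_{j,0}$ with $j<k$ must be drawn in the presence of $d$. By line (9), the probability of leaving is at most
$$\tfrac s2\chi(t)2^{1-k}+\chi(t)^{s/2}+\tfrac s2\chi(t)s^22^{-k}\le s^32^{-k}\chi(t).$$
A departure occurs by time $t_0$ with probability at least $1-e^{-\gamma}$, since $\chi[Z_0]\ge2^k$. Summing over the time of the first departure, we see that $Jc_{k,0}$ is reached by time $t_0$ with probability at least $\gamma s^{-3}(1-e^{-\gamma})$. The population then stays in ladder $k$ until time $b$.

*Descent.* Condition also on this entry. For $t_0\le t\le b$, let $Y_t$ be the least rung index in $p(t)$. It is nondecreasing. Say that a *delay* occurs at $t_i$ if $Y_{t_i}<i$. Let $\zeta\le t_N$ be the first time from $t_0$ on at which a delay occurs or $Y_t=N$.

Suppose that $t\le\zeta$ and $t\in Z_i$ with $i\ge1$. Then $h=Y_{t-1}$ satisfies $i-1\le h<N$, so $g(t)\le g(t_{h+1})$. With probability $\chi(t)$, a specified pair containing $c_{k,h}$ is crossed, and line (8) then applies to $c_{k,h+1}$. Thus $Y$ increases with conditional probability at least $\gamma\chi(t)$.

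Since $1-1/e>1/2$, the process
$$\exp\big(-Y_t+\tfrac\gamma2\chi[(t_0,t]]\big),$$
stopped at $\zeta$, is a supermartingale with initial value at most 1. At a delay $t_i$ its value is at least $e^{-(i-1)+i}=e$. Hence it stops at a delay with probability at most $1/e$. Otherwise $p(b)=Jc_{k,N}$.

The product of the three lower bounds is positive and does not depend on $k$. Q.E.D.

**4.2. Convergence to uniform optimal populations.** To reach the optima themselves, crossover must not outpace mutation.

**4.2.1. Theorem.**

1. Let $\mathrm{Av}_t(\chi)$ be bounded, and let $D$ be a set of optima that is tied or finite. Then $\Pr(p(t)\in J(D))\to1$. Moreover, the sequence $(w_t)$ is tight, so program sizes are bounded in probability.
2. Let $\mathrm{Av}_t(\chi)$ be bounded, and let $D$ be any set of optima. Then
$$\frac1{\mu[(0,t]]}\sum_{u\le t}\mu(u)\Pr(p(u-1)\notin J(D))\to0.$$
3. Let $\mathrm{Av}_t(\chi)$ be unbounded. Then there are a crossover operator and a population-independent $f$ with a unique maximizer $d$ such that $\liminf_t\Pr(d\in p(t))=0$.

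PROOF: In statements 1 and 2, Lemma 2.4.1 gives $L_0=\sup_n\lambda[I_n]<\infty$.

*Statement 1.* If $D$ is finite, Proposition 3.4.2.3 gives $\ell[I_n]\to0$. Proposition 3.4.2.1, Lemma 2.4.1 and line (3) prove convergence. Tightness follows because $J(D)$ is finite.

Now let $D$ be tied. Fix $k\in\mathbb N$ and a distribution $\nu$ on $D$. For $t\in I_n$ with $n>k$, put $I(t)=[\min I_{n-k},t]$. Then $\mu[I(t)]\ge k$ and $\lambda[I(t)]\le(k+1)L_0$. Line (4) and Proposition 3.5.1 yield
$$\limsup_{t\to\infty}\|w_t-JT_{I(t)}\nu\|\le2e^{-\kappa k}.\tag{10}$$
As $JT_{I(t)}\nu\in\mathcal S_{\max}$ and $k$ is arbitrary, convergence follows.

The vector $T_{I(t)}\nu$ is a mixture of the distributions $K_{i_j}\cdots K_{i_1}\nu$. Those with $j>N$ have total weight at most $s(k+1)L_0/N$, and only finitely many have $j\le N$. Together with line (10), this proves tightness.

*Statement 2.* Fix $d\in D$. For $c\notin D$, consider the event that only the first mutation coin fires and that it produces $d$. This shows
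$$\langle Jd,G_uJc\rangle\ge\kappa'\mu(u),\qquad\kappa'=\mu_o v(d)\,2^{-3s/2}s^{-s}.$$
Let $I$ be a union of $k$ consecutive blocks. Let $\tau$ be the first $u\in I$ with $p(u)=Jd$, or $\infty$ if there is none. Since $\sum_{u\in I}\Pr(\tau=u)\le1$, we obtain
$$\sum_{u\in I}\mu(u)\Pr\big(\tau\ge u,\ p(u-1)\in J(\mathcal C\setminus D)\big)\le1/\kappa'.$$
Let $\min I\to\infty$ with $k$ fixed. The Markov property at $\tau$ and Proposition 3.5.1 give $\Pr(\tau<u,\ p(u-1)\notin J(D))\to0$, uniformly for $u\in I$. Using line (3), we conclude that
$$\sum_{u\in I}\mu(u)\Pr(p(u-1)\notin J(D))\le1/\kappa'+o(1).$$
Since $\mu[I]\ge k$, the average in the statement has upper limit at most $1/(\kappa'k)$ for every $k$.

*Statement 3.* The sums $\chi[I_n]$ are unbounded. Every sufficiently late block can be cut into at most $4k+1$ intervals of $\mu$-sum at most $1/k$. Hence there are intervals $W_k$ with
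$$\mu[W_k]\le1/k,\qquad\chi[W_k]\ge k2^k,\qquad b_k=\max W_k\to\infty.$$
Choose distinct creatures $d,c_1,c_2,\dots$. Put $f(d)=1$, $f(c_k)=e^{-1/g(b_k)}$, and $f=1/2$ elsewhere. Let crossover return $(c_k,c_k)$ with probability $2^{-k}$, whatever the parents are.

Condition on the absence of mutations during $W_k$. By line (8), each generation $t\in W_k$ produces $Jc_k$ with conditional probability at least $\gamma2^{-k}\chi(t)$. After that, $d$ cannot reappear during $W_k$. Therefore $\Pr(d\in p(b_k))\le s/k+e^{-\gamma k}$. Q.E.D.

**4.3. An instance with subtree crossover.** Take two unary function symbols $\alpha,\beta$ and one terminal $x$. Creatures are words in $\alpha,\beta$ followed by $x$. Crossover picks a node uniformly and independently in each parent and swaps the subtrees rooted there. For $n\ge4$ put
$$i_n=\lceil n/2\rceil-1,\qquad j_n=\lfloor n/2\rfloor-1,\qquad d_n=\alpha^{i_n}\beta\,\alpha^{j_n}x.$$
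The creature $d_n$ has $n$ nodes. Let $f=2$ on $D=\{d_n:n\ge4\}$ and $f=1$ elsewhere. Then $D$ is tied and has gap 2.

**4.3.1. Lemma.** For this instance:

1. No distribution $\nu$ on $D$ satisfies $Q_C\nu=0$.
2. For every $d\in D$, we have $\sup_{d'\in D}\langle d,e^{LQ_C}d'\rangle\to0$ as $L\to\infty$.

PROOF: Cross $d_n$ with itself. Call its first $i_n+1$ nodes the left part, and the other $j_n+1$ nodes the right part. If the chosen nodes lie in different parts, the children contain no $\beta$ and two $\beta$'s, respectively, so neither belongs to $D$.

If the nodes lie in the same part at distance $h$, the corresponding exponent increases by $h$ in one child and decreases by $h$ in the other. Membership in $D$ requires the first exponent minus the second to be 0 or 1. A child in $D\setminus\{d_n\}$ can therefore arise only for $h=1$, and its sibling then lies outside $D$.

Distance 1 has probability $2i_n/n^2$ in the left part and $2j_n/n^2$ in the right part. For odd $n$, the right part produces $d_{n+1}$ and the left part produces $d_{n-1}$. For even $n$ the roles are reversed, but then $i_n=j_n$. By line (7), the only nonzero off-diagonal entries of $Q_C$ are
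$$\langle d_{n+1},Q_Cd_n\rangle=\frac{s}{s-1}\frac{j_n}{n^2}\quad(n\ge4),\qquad
\langle d_{n-1},Q_Cd_n\rangle=\frac{s}{s-1}\frac{i_n}{n^2}\quad(n\ge5).$$
Since $j_{n+1}=i_n$, the weights $\pi_n=n^2/(i_nj_n)\ge4$ satisfy detailed balance. If $Q_C\nu=0$, induction from $n=4$ shows that the net flow across each edge vanishes. Then $\nu$ is proportional to $\pi$, which is not summable. This proves statement 1.

The transpose $Q_C^{\mathsf T}$ is a bounded, self-adjoint, nonpositive operator on $\ell^2(\pi)$. Its quadratic form vanishes only on constant functions, and no nonzero constant lies in $\ell^2(\pi)$. By the spectral theorem, $e^{LQ_C^{\mathsf T}}1_{\{d\}}\to0$ in $\ell^2(\pi)$. As $\pi_n\ge4$, the convergence is uniform, which is statement 2. Q.E.D.

**4.4. Strong ergodicity.** The system is *strongly ergodic* with limit $w_\infty$ if $\|G_{(a,t]}w-w_\infty\|\to0$ as $t\to\infty$ for every $a$, uniformly over distributions $w$. For tied $D$, line (4) shows that this is equivalent to $w_t\to w_\infty$ for one initial distribution.

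**4.4.1. Theorem.**

1. If $\mathrm{Av}_t(\chi)\to r<\infty$, then every instance with a tied set of optima is strongly ergodic. The limit is $J\nu_r$, where $\nu_r$ is the distribution on $D$ with $(Q_M+rQ_C)\nu_r=0$.
2. If $w_t$ converges to an element of $\mathcal S_{\max}$ for the instance of section 4.3, then $\mathrm{Av}_t(\chi)$ has a finite limit.

PROOF: *Statement 1.* By line (10), it suffices to show $T_{I(t)}\nu_r\to\nu_r$ for fixed $k$. Telescoping and Lemma 3.5.2 give
$$T_{I(t)}\nu_r-\nu_r=\sum_{u\in I(t)}T_{(u,t]}(T_u-\mathbf 1)\nu_r=\sum_{u\in I(t)}(\chi(u)-r\mu(u))\,z_u+o(1),$$
where $z_u=T_{(u,t]}Q_C\nu_r$. The error is $o(1)$ because $\lambda[I(t)]$ is bounded and $\lambda\to0$.

We have $\|z_u\|\le2$ and $\|z_{u-1}-z_u\|=O(\lambda(u))$. The total variation of $(z_u)$ on $I(t)$ is thus bounded independently of $t$. By Lemma 2.4.1.3, the partial sums of $\chi-r\mu$ on $I(t)$ tend to 0 uniformly. Summation by parts finishes the proof.

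*Statement 2.* Let $w_t\to J\nu$. Fix $L$ and consider intervals $I=(a,b]$ with $\lambda[I]\le L$. All limits below are for $a\to\infty$, uniformly in $b$. We have
$$\|G_IJ\nu-J\nu\|\le\|J\nu-w_a\|+\|w_b-J\nu\|\to0.$$
Proposition 3.5.1 gives $T_I\nu\to\nu$. Applying this also to the initial segments of $I$, we get
$$o(1)=T_I\nu-\nu=\sum_{u\in I}(T_u-\mathbf 1)T_{(a,u-1]}\nu=\mu[I]\,Q_M\nu+\chi[I]\,Q_C\nu+o(1).$$
By Lemma 4.3.1, there is $d$ with $\langle d,Q_C\nu\rangle\ne0$. Put $r=-\langle d,Q_M\nu\rangle/\langle d,Q_C\nu\rangle$. Then
$$(\chi-r\mu)[I]\to0.\tag{11}$$

The number $r$ does not depend on $L$, so we may take $L=2|r|+4$. A block with $\lambda[I_n]>L$ has an initial segment $I$ with $L-1<\lambda[I]\le L$. For this segment,
$$(\chi-r\mu)[I]=\lambda[I]-(1+r)\mu[I]\ge1.$$
By line (11), there are only finitely many such blocks. Line (11) therefore applies to all subintervals of late blocks, and Lemma 2.4.1.3 gives $\mathrm{Av}_t(\chi)\to r$. Q.E.D.

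**4.4.2. Remark.** Let $\mu(t)=t^{-a}$, $\chi(t)=t^{-b}$ and $g(t)=t^{c}$, with $0<a\le1$ and $b,c>0$. The condition of Theorem 4.1.1 reads $\min\{b+c,\ sb/2\}>a$. The conditions of Theorems 4.2.1 and 4.4.1 both read $b\ge a$. These last two conditions differ in general: take $\chi=\mu$ on even blocks and $\chi=0$ on odd blocks.

**4.5. The conjecture of Schmitt and Droste.** Suppose that $\mu$ is nonincreasing and that
$$\chi=\mu^{1/m},\qquad g=sB\log(1/\mu),\qquad m\in\mathbb N,\ B>0.\tag{12}$$
This covers the schedule of [16], both with and without frozen stretches. The remaining hypotheses of [16] are that $D$ has a gap $\rho>1$ and
$$s>2m,\qquad sB\log\rho+1/m>1.\tag{13}$$

**4.5.1. Theorem.** Assume line (12), and let $D$ be a set of optima.

1. If $D$ has gap $\rho$ and line (13) holds, then $\Pr(p(t)\in J(D))\to1$.
2. If $m=1$ and $D$ is tied, the system is strongly ergodic with limit $J\nu_1$. No gap is needed.
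3. If $D$ is tied and finite, has gap $\rho$, and line (13) holds, the system is strongly ergodic.
4. Let $m\ge2$, and let line (13) hold with $\rho=2$. For the instance of section 4.3, the size of the smallest creature in $p(t)$ tends to infinity in probability. In particular, the system is not strongly ergodic.

PROOF: *Statement 1.* Lines (12) and (13) give
$$\ell_\rho=O\big(\mu^{s/(2m)}+\mu^{1/m+sB\log\rho}\big)=o(\mu).$$
Apply Proposition 3.4.2, Lemma 2.4.1 and line (3).

*Statement 2.* This is Theorem 4.4.1 with $r=1$.

*Statement 3.* We use rational dependence on the rate, as Davis and Principe [5] did for finite genetic algorithms. Fix $d\in D$. For $0<z\le1/2$, define a stochastic matrix $\Gamma(z)$ on the finite set $D^s$ as follows. Mix with mutation rate $z^m$ and crossover rate $z$. If the result meets $D$, apply $S_\infty$; otherwise pass to $Jd$.

Summing over the coin outcomes shows that the entries of $\Gamma(z)$ are polynomials in $z$. Its row $Jd$ is strictly positive, so it has a unique invariant distribution $\psi(z)$. By Cramer's rule, $\psi$ is rational in $z$. Being bounded, it extends to a Lipschitz function on $[0,1/2]$. As $\chi$ is monotone, $\psi_t=\psi(\chi(t))$ converges and $\sum_t\|\psi_t-\psi_{t-1}\|<\infty$.

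Since $D$ is tied, $S_t$ and $S_\infty$ agree on $D^s$. For any $q$ meeting $D$, conditioning $S_tq$ on $D^s$ gives $S_\infty q$. The proof of Proposition 3.4.2.2 therefore shows
$$\|G_tp-\Gamma(\chi(t))p\|\le2\ell_\rho(t),\qquad p\in D^s.$$
With line (4), we obtain
$$\|w_t-\psi_t\|\le(1-\kappa\mu(t))\|w_{t-1}-\psi_{t-1}\|+\|\psi_t-\psi_{t-1}\|+2\ell_\rho(t).$$
Lemma 2.4.1 gives $w_t\to\psi(0)$.

*Statement 4.* Here $\chi/\mu\to\infty$. Fix $L>0$. For large $t$, let $I=(a,t]$ be the shortest interval ending at $t$ with $\chi[I]\ge L$. As $t\to\infty$, we have $a\to\infty$, $\chi[I]\to L$ and $\mu[I]\to0$. On $\ell^1(D)$, Lemma 3.5.2 gives
$$T_u=e^{\chi(u)Q_C}+O(\mu(u)+\lambda(u)^2),$$
and hence $T_I\to e^{LQ_C}$ in norm.

By statement 1, the distance of $w_a$ from $\mathcal S_{\max}$ tends to 0. Since $f$ has two values, the uniform version of Proposition 3.5.1 applies. For every $d\in D$, it yields
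$$\limsup_{t\to\infty}\langle Jd,w_t\rangle\le\sup_{d'\in D}\langle d,e^{LQ_C}d'\rangle.$$
Letting $L\to\infty$ and using Lemma 4.3.1, we get $\Pr(p(t)=Jd_n)\to0$ for every $n$. Together with statement 1, this proves the claim. Q.E.D.

**4.5.2. Remark.** The ties in statement 2 cannot be omitted. Let $f(d_n)=3-1/n$ on $D=\{d_n:n\ge4\}$ and $f=1$ elsewhere. Then $D$ is a set of optima with gap 2 in the sense of [16]. For $m=1$, Theorem 4.1.1 drives the fitness to the unattained value 3, so $w_t$ has no limit.

For $m\ge2$, line (12) gives $\chi/(g\mu)\to\infty$. By Theorem 4.1.1.2, the gap hypothesis of [16] is then indispensable for every $s$ and $B$, even if only approximate optimization is required.

## 5. CONCLUSION

Among annealing schedules, we have characterized those that guarantee convergence of the fitness, convergence to equally fit optima, and strong ergodicity with a limit on such optima. No fitness gap is required. The choice $\chi=\mu$, with $\mu\to0$, $\sum\mu=\infty$ and any nondecreasing $g\to\infty$, meets all three conditions. It needs neither frozen stretches nor knowledge of the instance.

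If crossover is annealed more slowly, as in [16] with $m\ge2$, the system can lose an optimum that is not protected by a gap. It can also bloat among optima that are protected by one.

The results are asymptotic and make no claim of efficiency. The conditions are necessary for a guarantee over all instances, and a particular crossover operator may permit more schedules. Two cases with unequally fit optima remain undecided here: whether the time average in Theorem 4.2.1.2 can be removed for infinite $D$, and whether strong ergodicity holds for finite $D$.
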